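\documentclass{svmult}
\usepackage{amsmath,amssymb}
\smartqed
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title*{Exact uniform rates and confidence bands for density estimators of weakly dependent time series and expanding maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{We prove that the maximal deviation of a sufficiently smooth, compactly supported kernel density estimator has the same almost sure equivalent and the same Gumbel limit for $\eta$-weakly dependent data as for independent data. The window has volume $n^{-\delta}$, up to a power of $\log n$, and $\eta_r=O(r^{-a})$ with $a>\max\{2,(1+\delta)/(1-\delta)\}$. This threshold cannot be lowered. We also need local conditions on the density and on the laws of pairs. They hold when the density is positive and H\"older and the pairs have bounded densities. They also hold for mixing piecewise $C^2$ expanding maps of the interval with invariant density bounded below.}

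\section{Introduction}

Let $(X_i)_{i\ge1}$ be random vectors of $\mathbb R^d$ which share a bounded density $f$. The sequence need not be stationary. We study the kernel estimator
\begin{equation}\label{est}
\hat f_n(x)=\frac{m_n}{n}\sum_{i=1}^nK\big(m_n^{1/d}(x-X_i)\big),\qquad m_n=n^\delta\log^\gamma n,
\end{equation}
where $0<\delta<1$ and $\gamma\in\mathbb R$. For independent observations, its uniform error on a cube $J$ where $f$ is smooth and positive is known exactly. The law of the logarithm (see \cite{St,GG}) states that
\begin{equation}\label{lol}
\sqrt{\frac{n}{2m_n\log m_n}}\;\sup_J|\hat f_n-\EE\hat f_n|\longrightarrow\|K\|_2\sup_J\sqrt f\qquad\text{a.s.}
\end{equation}
Bickel \& Rosenblatt \cite{BR,Ro} showed that the standardized maximal deviation has a Gumbel limit, which provides confidence bands. For a density of regularity $\rho$, (\ref{lol}) leads to the minimax rate
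\begin{equation}\label{rate}
\sup_J|\hat f_n-f|=O\big((\log n/n)^{\rho/(2\rho+d)}\big).
\end{equation}
We ask whether these results survive for two kinds of data which need not be strongly mixing:
\begin{itemize}
\item the $\eta$-dependent sequences of Doukhan \& Louhichi \cite{DL}, which include non-causal models;
\item orbits of expanding maps, for which no pair $(X_i,X_j)$ has a density.
\end{itemize}

Ragache \& Wintenberger \cite{RW} treat both, with a loss in the uniform rate. When $\eta_r=O(e^{-cr^b})$ they obtain (\ref{rate}) with $\log^{2(b+1)/b}n$ in place of $\log n$, which gives $\log^4n$ for expanding maps. When $\eta_r=O(r^{-a})$ they lose a power of $n$, however large $a$ is. Logarithmic losses remain in the later bounds of Gannaz \& Wintenberger \cite{GW} and of Hang et al.\ \cite{HSFS}. For dynamical systems, see also the deviation bounds of \cite{MD} and the integrated risk bounds of \cite{DM}. Limit laws at a fixed point are proved by Prieur \cite{Pr} for maps and by Bardet et al.\ \cite{BDLR} under weak dependence. The bands of Neumann \cite{Ne} and of Liu \& Wu \cite{LW} require absolute regularity or a causal representation, together with joint or conditional densities.

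We prove that there is no loss, in the rate, the constant or the limit law, as soon as $\eta_r=O(r^{-a})$ with
\begin{equation}\label{astar}
a>a^*(\delta):=\max\Big(2,\frac{1+\delta}{1-\delta}\Big).
\end{equation}
We assume that $K$ has $d$ bounded derivatives, and we impose local conditions [A2]--[A4] on $f$ and on the laws of pairs. These cover positive H\"older densities with bounded pair densities, as well as the piecewise expanding maps of Section~\ref{maps}. The threshold (\ref{astar}) does not depend on the dimension. Below it, the deviation can be larger by a power of $n$. For the bandwidth which yields (\ref{rate}), it reads $a>\max(2,1+d/\rho)$. This is weaker than the condition on $\eta_r$ under which \cite{RW} obtains the optimal rate at a single point.

The main tool is a probability inequality (Lemma~\ref{L2}). Its polynomial term has the order found in the Fuk--Nagaev inequality for \emph{one} bounded function of a strongly mixing sequence (see \cite{Rio}). Yet it holds for all locations, bandwidths and kernels at once, and the large Lipschitz constant of the kernel does not appear in it. We obtain it by matching the spatial scale to the length of the time block: on a short block, a small window is replaced by a much larger one, whose smoothed indicator has a small Lipschitz constant. The same device bounds the variance when $a>2$, whereas summing covariances lag by lag requires $a\ge2+1/d$. A Gaussian approximation follows. For a map $F$, the approximating field differs from that of independent data, since its values at $x$ and $F(x)$ stay correlated. We show that these correlations are too sparse to affect the maximum.

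\bigskip
Section~\ref{main} contains the assumptions and the results. Models and confidence bands are discussed in Section~\ref{models}. The proofs are in Section~\ref{proofs} and rest on three lemmas.

\section{Main results}\label{main}

\subsection{Weak dependence}

We use the supremum norm on $\mathbb R^d$, and $B(x,h)$ is the closed ball. For a function $g$ of $u$ vectors, $\Lip(g)$ refers to the distance $\sum_{i\le u}\|x_i-y_i\|$.

\begin{definition}[Doukhan \& Louhichi \cite{DL}]
The sequence $(X_i)$ is $\eta$-dependent, with coefficients $\eta_r\to0$, if
\begin{multline}\label{eta}
\big|\cov\big(g(X_{i_1},\dots,X_{i_u}),g'(X_{j_1},\dots,X_{j_v})\big)\big|\\
\le\big(u\,\Lip(g)\|g'\|_\infty+v\,\Lip(g')\|g\|_\infty\big)\eta_r
\end{multline}
for all bounded Lipschitz $g,g'$ and all indices with $\min_kj_k-\max_ki_k\ge r$.
\end{definition}

The $\tilde\phi$-dependence of \cite{DP}, in the form used in \cite{RW}, implies (\ref{eta}) with $\eta_r=\tilde\phi(r)$.

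\subsection{Notations and definitions}

Throughout, $K$ is supported in $B(0,1)$, $\int K=1$, $K(0)\ne0$, and the weak derivatives of $K$ of order at most $d$ are bounded. For $d=1$, the last condition means that $K$ is Lipschitz. The sequence $m_n$ is as in (\ref{est}), $h_n=m_n^{-1/d}$, and $J$ is a compact cube of volume $|J|>0$. We write $K_x=K((x-\cdot)/h)$ and $L_h=\log^2h$, with $h=h_n$ whenever $n$ is given.

\begin{itemize}
\item[] [A1]: $\eta_r=O(r^{-a})$, and the common density $f$ is bounded.
\item[] [A2]: There are $C$ and $\vartheta\in(0,1)$ such that, for all $i\ne j$, $x$, $y$ and $h>0$,
$$\PP\big(X_i\in B(x,h),\,X_j\in B(y,h)\big)\le Ch^d\big(h^d+\vartheta^{|i-j|}\big).$$
\end{itemize}
Thus a pair may be singular, but only at scales which are exponentially small in the lag. To identify the constant, we need short returns to be rare at most locations.
\begin{itemize}
\item[] [A3]: $\inf_Jf>0$. For every $\epsilon>0$ there is $\kappa>0$ with the following property. For all small $h$, there is a union $E_h$ of at most $h^{-\epsilon}$ balls of radius $h$ such that, for $x\in J\setminus E_h$, the oscillation of $f$ on $B(x,3h)$ is at most $h^\kappa$ and
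$$\sup_{i\ne j}\PP\big(X_i\in B(x,3h),\,X_j\in B(x,3h)\big)\le h^{d+\kappa}.$$
\end{itemize}
For the limit law, the estimator at one location must not be a copy of the estimator at another.
\begin{itemize}
\item[] [A4]: The sets $E_h$ in [A3] can be chosen so that, for some $\beta<1$, all small $h$, all $i$, and all $x,y\in J\setminus E_h$ with $\|x-y\|>2h$,
$$\sum_{j:\,0<|j-i|\le L_h}\big|\EE K_x(X_i)K_y(X_j)\big|\le\beta\,\|K_x(X_1)\|_2\|K_y(X_1)\|_2 .$$
\end{itemize}
If the pairs $(X_i,X_j)$, $i\neq j$, have uniformly bounded densities, then [A2] holds. If moreover $f$ is positive and H\"older near $J$, then [A3] and [A4] hold with $E_h=\emptyset$.

Put $v_n(x)=m_n\EE K_x^2(X_1)$ and $\hat v_n(x)=(m_n/n)\sum_{i\le n}K_x^2(X_i)$. When $\inf_Jf>0$, $v_n$ is bounded away from $0$ and $\infty$ on $J$ for large $n$. Define
$$\xi_n(x)=\sqrt{\frac n{m_nv_n(x)}}\big(\hat f_n(x)-\EE\hat f_n(x)\big),\quad M_n=\sup_J|\xi_n|,\quad\ell_n=\sqrt{2\log m_n}.$$
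Finally, with $\Lambda=\|K\|_2^{-2}\int\nabla K\,\nabla K^{\top}$, let
$$u_n(t)=\ell_n+\frac1{\ell_n}\Big(t+\log\frac{2|J|\sqrt{\det\Lambda}\;\ell_n^{d-1}}{(2\pi)^{(d+1)/2}}\Big).$$

\subsection{Results}

\begin{theorem}[Exact uniform rate]\label{T1}
Assume [A1] with $a>a^*(\delta)$ and [A2], and let $0<q<2a/(1+\delta)$.
\begin{enumerate}
\item We have $\sup_J|\hat f_n-\EE\hat f_n|=O(\sqrt{m_n\log n/n})$ almost surely and in $\mathbb L^q$.
\item If [A3] also holds, then $M_n/\ell_n\to1$ almost surely and in $\mathbb L^q$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Limit law]\label{T2}
Assume [A1]--[A4] with $a>a^*(\delta)$. For every real $t$,
$$\PP\big(M_n\le u_n(t)\big)\longrightarrow\exp(-e^{-t}).$$
The same holds with $\hat v_n$ in place of $v_n$.
\end{theorem}

\begin{theorem}[Sharpness]\label{T3}
Fix $d$, $K$, $\delta$, $\gamma$ and $J=[1/4,3/4]^d$. In each case below there is a stationary sequence, uniformly distributed on $[0,1]^d$, which has uniformly bounded pair densities, satisfies [A1]--[A4], and has the stated property.
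\begin{enumerate}
\item If $0<a<a^*(\delta)$: $\liminf_n\PP(M_n>n^c)>0$ for some $c>0$.
\item If $a>a^*(\delta)$ and $q>2a/(1+\delta)$: $\EE(M_n/\ell_n)^q\to\infty$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remarks.}
\begin{itemize}
\item If $f$ is continuous near $J$, then $v_n\to\|K\|_2^2f$ uniformly on $J$. The second part of Theorem~\ref{T1}, applied to $J$ and to small subcubes, then gives (\ref{lol}).
\item When $\eta_r=O(e^{-cr^b})$ with $b,c>0$, all $\delta\in(0,1)$ and all $q$ are allowed, and $b$ plays no role.
\item Theorem~\ref{T3} concerns the estimator (\ref{est}) and is not a minimax bound. The boundary cases $a=a^*(\delta)$ and $q=2a/(1+\delta)$ are not treated.
\end{itemize}

\section{Models and applications}\label{models}

\subsection{Bias and confidence bands}

Suppose that $\sup_J|\EE\hat f_n-f|=O(m_n^{-\rho/d})$, as is the case when $f$ has H\"older regularity $\rho$ near $J$ and $K$ has enough vanishing moments. The choice $m_n=(n/\log n)^{d/(2\rho+d)}$ gives $a^*=\max(2,1+d/\rho)$. For larger $a$, [A1] and [A2] thus imply (\ref{rate}), almost surely and in $\mathbb L^q$ for $q<a(2\rho+d)/(\rho+d)$.

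Under the assumptions of Theorem~\ref{T2}, the band
\begin{equation}\label{band}
\hat f_n(x)\pm u_n(t)\sqrt{m_n\hat v_n(x)/n},\qquad x\in J,
\end{equation}
contains $\EE\hat f_n$ with probability tending to $\exp(-e^{-t})$. If $\delta>d/(2\rho+d)$, the bias is negligible and the same is true of $f$. Values of $\delta$ which meet both requirements exist whenever $a>\max(2,1+d/\rho)$. No dependence parameter has to be estimated to compute (\ref{band}).

\subsection{Examples of $\eta$-dependent time series}

Let $X_i=\sum_{j\in\mathbb Z}\alpha_j\zeta_{i-j}$ be a real {\bf non-causal linear process}, with centered, square integrable i.i.d.\ innovations and $\alpha_j=O(|j|^{-A})$. Truncating the series gives $\eta_r=O(r^{1/2-A})$. Assume that the pair densities are uniformly bounded and that $f$ is bounded, positive on $J$ and of regularity $\rho\ge1$. Then (\ref{rate}) and the band (\ref{band}) are available for $A>5/2$. In \cite{RW}, the almost sure rate for $A\ge5$ and $\rho>2$ is $(\log^4n/n)^{\rho/(4\rho+3)}$.

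The {\bf bilinear models} with geometrically decreasing coefficients of \cite{RW} satisfy $\eta_r=O(e^{-c\sqrt r})$. Under the same assumptions on their densities, Theorems~\ref{T1} and~\ref{T2} apply for every $\delta\in(0,1)$.

\subsection{Expanding maps}\label{maps}

Let $F:[0,1]\to[0,1]$ have finitely many monotone branches, each with a $C^2$ extension to the closure of its interval, and let $\lambda=\inf|F'|>1$. Assume that $F$ has a unique absolutely continuous invariant probability, that this measure is mixing, and that its density $f$ is bounded away from $0$ on $[0,1]$. No Markov property is required, so $f$ may have a dense set of jumps.

\begin{theorem}[Expanding maps]\label{T4}
For such a map, let $X_0$ have density $f$, $X_i=F^i(X_0)$ and $J=[0,1]$. Then [A1]--[A4] hold, for every $a$. Hence, for every $\delta\in(0,1)$, the limit law of Theorem~\ref{T2} holds, and for Lebesgue almost every starting point
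$$\sqrt{\frac{n}{2m_n\log m_n}}\;\sup_{[0,1]}|\hat f_n-\EE\hat f_n|\longrightarrow\|K\|_2\,\|f\|_\infty^{1/2}.$$
\end{theorem}

When $f$ has jumps, (\ref{band}) is a band for the smoothed density $\EE\hat f_n$. Since [A1]--[A4] are invariant under time reversal, Theorems~\ref{T1} and~\ref{T2} also cover the associated stationary {\bf Markov chains}, such as $X_i=(X_{i-1}+\epsilon_i)/2$ with fair Bernoulli innovations.

\section{Proof of the Theorems}\label{proofs}

The letters $C$ and $c$ denote positive constants which may change from line to line. For an interval $I$ of integers, put
$$N_I(g)=\sum_{i\in I}g(X_i),\qquad S_I(g)=N_I(g)-\EE N_I(g).$$
With $\sigma_n^2=n/m_n$, we have $\xi_n(x)=S_{[1,n]}(K_x)/(\sigma_n\sqrt{v_n(x)})$. We write $[y]_b=\max(-b,\min(y,b))$.

Let $\mathcal K_h$ be the class of functions $g$ supported in a ball of radius $2h$, with $|g|\le1$ and $\Lip(g)\le1/h$. It contains $\tau_{x,h}=\min\{1,(2-\|\cdot-x\|/h)_+\}$, which equals $1$ on $B(x,h)$. For $g,g'\in\mathcal K_h$ and all $i,j$, [A2] and the boundedness of $f$ give
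\begin{equation}\label{pair}
\EE|g(X_i)g'(X_j)|\le Ch^d\big(h^d+\vartheta^{|i-j|}\big).
\end{equation}
Let $\mathcal G$ be the class of functions supported in $B(0,2)$ whose weak derivatives of orders $0,\dots,d$ are bounded by $1$.

\begin{lemma}[Covariances]\label{L1}
Assume [A1] with $a>2$ and [A2]. Then $\var\,S_I(g)\le C|I|h^d$ for all $I$, $h>0$ and $g\in\mathcal K_h$. Moreover, there is $\kappa_0>0$ such that, for small $h$ and $g,g'\in\mathcal K_h$,
$$\Big|\cov\big(S_I(g),S_I(g')\big)-\sum_{i,j\in I,\ |i-j|\le L_h}\EE g(X_i)g'(X_j)\Big|\le C|I|h^{d+\kappa_0}.$$
\end{lemma}

\begin{lemma}[Probability inequality]\label{L2}
Assume [A1] with $a>2$ and [A2], and let $\epsilon>0$. There is $C$ such that, for all $n\ge2$ and $A\ge1$, outside an event of probability at most $CnA^{-a-1}$,
$$\big|S_I\big(G((x-\cdot)/h)\big)\big|\le Cn^\epsilon\Big(A+\sqrt{|I|h^d\|G\|_\infty}\Big)$$
for all intervals $I\subset[1,n]$, all $x\in\mathbb R^d$, $h\in[1/n,1]$ and $G\in\mathcal G$.
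\end{lemma}

The last lemma involves the truncated covariance
$$\Sigma_n(x,y)=\frac1{\sigma_n^2\sqrt{v_n(x)v_n(y)}}\sum_{i,j\le n,\ |i-j|\le L_h}\EE K_x(X_i)K_y(X_j).$$

\begin{lemma}[Gaussian approximation]\label{L3}
Assume [A1] with $a>a^*(\delta)$, [A2] and $\inf_Jf>0$. There is $\omega>0$ with the following properties.
\begin{enumerate}
\item For each $\nu\in(0,1)$, with probability $1-O(n^{-\omega})$, we have $|\xi_{n'}(x')-\xi_n(x)|\le1/\log n$ for all $n\le n'\le n+n^{1-\nu}$ and all $x,x'\in J$ with $\|x-x'\|\le h_nn^{-\nu}$.
\item If $\mathcal X\subset J$ has at most $m_nn^\omega$ points, there is a centered Gaussian vector $(\Gamma(x))_{x\in\mathcal X}$, with covariances $\Sigma_n(x,y)+O(n^{-\omega})$, such that for all $u$
$$\PP\big(\max_{\mathcal X}|\xi_n|\le u\big)\le\PP\big(\max_{\mathcal X}|\Gamma|\le u+2/\log n\big)+Cn^{-\omega/5}.$$
The same inequality holds with $\xi_n$ and $\Gamma$ exchanged.
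\end{enumerate}
If $v_n$ is replaced by $1$, the condition $\inf_Jf>0$ is not needed.
\end{lemma}

\noindent{\bf Remarks.} Several ingredients are classical.
\begin{itemize}
\item Random signs are used to sum covariances as in Rio's study of the integrated variance \cite{Rio}.
\item Lemma~\ref{L3} combines the dependent Lindeberg method (see \cite{BDLR}) with the smooth maximum of \cite{Ch,CCK}.
\item Discarding points with short returns is usual in the extreme value theory of maps; see Collet \cite{Co}.
\end{itemize}

\subsubsection{Proof of the lemmas}

\begin{proof}[of Lemma~\ref{L1}]
Decreasing $a$, we may assume that $a=2+4s$ with $0<s\le1/4$. Put $\kappa_0=s^2/4$. Fix $T$, and let $V$ be the supremum of $\var\,S_U(g)/(|U|H^d)$ over $H>0$, $g\in\mathcal K_H$ and $1\le|U|\le T$. It is finite, since $V\le CT$. No constant below depends on $T$. Let $h$ be small, $g,g'\in\mathcal K_h$, and let $R_0$ be the least power of $2$ which is at least $h^{\kappa_0-d}$.

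\medskip\noindent{\bf Two distant blocks.} Let $R\ge R_0$, and let $U,U'$ be intervals of length at most $\min(R,T)$, at distance at least $R$. Write $N=N_U(g)$ and $N'=N_{U'}(g')$. We claim that
\begin{equation}\label{blocks}
|\cov(N,N')|\le C(1+V)\,h^dR^{1-2\kappa_0}.
\end{equation}
Put $\bar R=\max(R,h^{-d})$ and $\mu=\bar Rh^d\ge1$. Since $R\ge h^{\kappa_0}\bar R\ge\bar R^{1-\kappa_0}$, we have $\eta_R\le C\bar R^{-2-2s}$, that is,
\begin{equation}\label{etaR}
\mu^2\eta_R\le Ch^{2d}\bar R^{-2s}.
\end{equation}
Decompose $N=\sum_DN^D$ over the powers of two $1\le D\le2h^{-d}$, where $N^1=[N]_\mu$ and $N^D=[N]_{D\mu}-[N]_{D\mu/2}$ for $D\ge2$. Each $N^D$ is bounded by $D\mu$ and is $1/h$-Lipschitz in the observations. By (\ref{pair}), $\EE N^2\le C\mu^2$, so that $\EE|N^D|\le C\mu/D$. Decompose $N'$ in the same way, and consider $\Delta=|\cov(N^D,N'^{D'})|$, where by symmetry $D\ge D'$. A first bound is
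\begin{equation}\label{first}
\Delta\le2D'\mu\,\EE|N^D|\le C\mu^2D'/D.
\end{equation}
We now prove a second one:
\begin{equation}\label{second}
\Delta\le C(1+V)^2\bar R^{-2s^2}D/D'.
\end{equation}
By (\ref{eta}) and (\ref{etaR}), $\Delta\le2\bar Rh^{-1}D\mu\eta_R\le CD\bar R^{-2s}$. This gives (\ref{second}) when $D'\le\bar R^s$.

When $D'>\bar R^s$, we enlarge the windows. Let $H_D=hD^{(1-s)/d}$ and $\tau=\tau_{x,H_D}$, where $B(x,2h)$ supports $g$. Since $h$ is small, $D$ is large, so $|g|\le\tau$ and $\EE N_U(\tau)\le C\mu D^{1-s}\le D\mu/4$. As $N^D$ vanishes unless $|N|>D\mu/2$, we get
$$|N^D|\le D\mu\,\psi,\qquad\psi=\min\big\{1,4|S_U(\tau)|/(D\mu)\big\}^2.$$
Here $\EE\psi\le16VD^{-1-s}/\mu$ and $\Lip(\psi)\le8/(D\mu H_D)$. Define $\psi'$ likewise from $U'$, $g'$ and $D'$. Then (\ref{eta}) and (\ref{etaR}) yield
\begin{align*}
\Delta&\le DD'\mu^2\big(2\,\EE\psi\,\EE\psi'+|\cov(\psi,\psi')|\big)\\
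&\le CV^2(DD')^{-s}+CD\,D'^{-(1-s)/d}h^{d-1}\bar R^{-2s}.
\end{align*}
The first term is at most $CV^2\bar R^{-2s^2}$. Since $D'\le2h^{-d}$, we have $D'^{1-(1-s)/d}h^{d-1}\le Ch^{-s}\le C\bar R^s$, and the second term is at most $C\bar R^{-s}D/D'$. This proves (\ref{second}).

The geometric mean of (\ref{first}) and (\ref{second}) gives $\Delta\le C(1+V)\mu\bar R^{-s^2}$. There are $O(\log^2\bar R)$ pairs $(D,D')$, and $\mu\le\bar R^{\kappa_0}Rh^d$. The claim (\ref{blocks}) follows.

\medskip\noindent{\bf Summation.} Let $|I|\le T$. Call $(i,j)\in I^2$ near if $i$ and $j$ lie in equal or adjacent dyadic intervals of length $R_0$. For any other pair, there is a largest dyadic length $R\ge R_0$ at which the intervals containing $i$ and $j$ are neither equal nor adjacent. This partitions the other pairs into products $U\times U'$ as above, with at most $C|I|/R$ products for each $R$. By (\ref{blocks}), their total contribution to the covariance is at most $C(1+V)|I|h^{d+\kappa_0}$ in absolute value. By (\ref{pair}), the near pairs contribute
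$$\sum_{i,j\in I,\ |i-j|\le L_h}\EE g(X_i)g'(X_j)+O\big(|I|h^d(R_0h^d+\vartheta^{L_h})\big).$$
The sum is $O(|I|h^d)$ and the remainder is $O(|I|h^{d+\kappa_0})$.

Hence, for $h\le h_0$ with $h_0$ small enough, $\var\,S_I(g)\le(C+V/2)|I|h^d$. For $h>h_0$, (\ref{eta}) gives directly $\var\,S_I(g)\le|I|(1+4h^{-1}\sum_{r\ge1}\eta_r)\le C|I|h^d$. Therefore $V\le C+V/2$. So $V$ is bounded independently of $T$, and both assertions follow. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{L2}]
We may assume that $\epsilon<1$. We first treat a lattice of translates. Let $\psi$ be Lipschitz with compact support, $0<h\le1$, and $\psi_z=\psi(\cdot/h-z)$ for $z\in\mathbb Z^d$. We shall prove that, if $|I|\le n$ and $A^2\ge n^\epsilon(1+|I|h^d)$, then
\begin{equation}\label{lattice}
\PP\big(\sup_z|S_I(\psi_z)|>CA\big)\le Cn^{3\epsilon}|I|A^{-a-1}.
\end{equation}
We may assume that $|\psi|\le1$, that $n$ is large, and that $A$ is an integer with $A\le|I|$.

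\medskip\noindent{\bf A polynomial.} Fix an integer $p\ge1+a/\epsilon$. Let $e_p$ be the elementary symmetric polynomial of degree $p$. For a finite family $y=(y_j)$ in $[-1,1]$, put
$$\Psi(y)=e_p\big((y_j^2)\big)+e_p(y)^2\ge0.$$
There is a constant $C_p$ such that
\begin{equation}\label{poly}
\Big|\sum_jy_j\Big|\ge C_p\quad\Longrightarrow\quad\Psi(y)\ge1.
\end{equation}
Indeed, if $\sum y_j^2\ge p$, then $p!\,e_p((y_j^2))\ge\prod_{i=0}^{p-1}(\sum y_j^2-i)\ge p!$. Otherwise all power sums of order at least $2$ are bounded by $p$. By Newton's identities, $p!\,e_p(y)$ is then a monic polynomial of degree $p$ in $\sum y_j$, with coefficients bounded in terms of $p$.

\medskip\noindent{\bf Induction on the scales.} Put $k=\lceil n^{\epsilon/(2p)}\rceil$, $T_l=Ak^l$ and $H_l=(n^\epsilon k^l)^{-1/d}$, so that $T_lH_l^d=An^{-\epsilon}$. Call an interval $U\subset I$ with $|U|\le T_l$ bad at level $l$ if some ball of radius $H_l$ contains more than $b_lA$ of the points $X_i$, $i\in U$, or if $\sup_z|S_U(\psi_z)|>b_lA$. Let $\pi_l$ be the maximum over $U$ of the probability of this event. With $b_0=2$ we have $\pi_0=0$. We show that, with $b_{l+1}=Cb_l$,
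\begin{equation}\label{rec}
\pi_{l+1}\le k\pi_l+Cn^{2\epsilon}T_{l+1}A^{-a-1}.
\end{equation}

Write $T=T_l$ and $H=H_{l+1}$; for large $n$, $4H\le H_l$. Cut an interval $U\subset I$ of length at most $kT$ into consecutive intervals $U_j$ of length $T$, the last one possibly shorter. Consider the two families
$$W_j(z)=N_{U_j}(\tau_{Hz,2H})\qquad\text{and, only if }H<h,\qquad W_j(z)=S_{U_j}(\psi_z).$$
For either family, put $Y_j(z)=[W_j(z)/(b_lA)]_1$. The truncation has no effect unless some $U_j$ is bad at level $l$. We have
\begin{equation}\label{Y}
|\EE Y_j(z)|+\EE Y_j(z)^2\le Cn^{-\epsilon},\qquad\sum_z|Y_j(z)|\le CT/A.
\end{equation}
For the first family, the first inequality follows from $\EE W_j(z)\le CTH^d$. For the second family, it follows from Lemma~\ref{L1} and $|y-[y]_1|\le y^2$. The other inequality holds because the supports have bounded overlap. For the same reason, $(Y_j(z))_z$ is a Lipschitz function of the observations with values in $\ell^1$, with constant $C/(AH)$.

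Keep only the indices $j$ of one parity, so that the blocks are at distance at least $T$. Let $P$ and $Q$ be non-constant monomials of degree at most $2p$, such that all indices in $P$ precede those in $Q$. Let $P_z,Q_z$ be their values at $(Y_j(z))_j$, and let $s_z$ be the sign of $\cov(P_z,Q_z)$. With independent random signs $\varepsilon_z$, and $z$ in any finite set,
$$\sum_z|\cov(P_z,Q_z)|=\EE_\varepsilon\,\cov\Big(\sum_z\varepsilon_zs_zP_z,\sum_z\varepsilon_zQ_z\Big).$$
Each sum on the right is bounded by $CT/A$, is $C/(AH)$-Lipschitz, and involves at most $2pT$ observations. We use (\ref{eta}), then $H^{-1}\le H^{-d}=n^\epsilon kT/A$, and finally $T\ge A$ and $a>2$:
\begin{equation}\label{signs}
\sum_z|\cov(P_z,Q_z)|\le C(T/A)^2H^{-1}T^{-a}\le Cn^\epsilon kTA^{-a-1}.
\end{equation}

The polynomial $\Psi((Y_j(z))_j)$ is a sum of at most $2k^{2p}\le Cn^\epsilon$ monomials. Each contains between $p$ and $2p$ distinct variables, with exponents $1$ or $2$. Splitting off one variable at a time, we replace its expectation by the product of the expectations of its factors. The error, summed over $z$, is controlled by (\ref{signs}). By (\ref{Y}), the absolute values of the products sum over $z$ to at most $Cn^{-\epsilon(p-1)}T/A\le CTA^{-a-1}$. Thus
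$$\sum_z\EE\Psi\big((Y_j(z))_j\big)\le Cn^{2\epsilon}T_{l+1}A^{-a-1}.$$

Apply (\ref{poly}) to both parities and both families. Outside an event whose probability is bounded by the right side of (\ref{rec}), we get $|\sum_jW_j(z)|\le2C_pb_lA$ for all $z$. The first family then bounds the number of points in any ball of radius $H$. If $H<h$, the second family bounds $S_U(\psi_z)$. If $H\ge h$, the support of $\psi_z$ is covered by $C$ balls of radius $H$ and $|\EE N_U(\psi_z)|\le CkTH^d\le CA$, so the first family suffices. This proves (\ref{rec}).

Stop at the first $l$ with $T_l\ge|I|$. Then $l\le2p/\epsilon+1$, so $b_l$ is bounded, and $T_l\le k|I|$. Since (\ref{rec}) gives $\pi_l\le Cl\,n^{2\epsilon}T_lA^{-a-1}$, we obtain (\ref{lattice}).

\medskip\noindent{\bf All kernels, bandwidths and intervals.} Take a compactly supported $C^1$ orthonormal wavelet basis of $\mathbb R^d$ whose wavelets annihilate polynomials of degree less than $d$ (see \cite{Da}). Let $\psi$ range over the scaling function and the wavelets, $U$ over the dyadic intervals contained in $[1,n]$, and $j$ over the integers with $1\le2^j\le n^2$. Given $A\ge1$, (\ref{lattice}) shows that all the bounds
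$$\sup_z\big|S_U\big(\psi(2^j\cdot-z)\big)\big|\le Cn^{2\epsilon}\big(A+\sqrt{|U|2^{-jd}}\big)$$
hold outside an event of probability at most $Cn^{1+3\epsilon}\log^2n\,(n^{2\epsilon}A)^{-a-1}\le CnA^{-a-1}$.

Expand $g=G((x-\cdot)/h)$ in the functions $\psi(2^j\cdot-z)$, starting with the scaling functions at the first level with $2^jh\ge1$. Put $\lambda_j=(2^jh)^d$. Level $j$ has at most $C\lambda_j$ nonzero coefficients. By Taylor's formula, each is at most $C\min(\|G\|_\infty,1/\lambda_j)$ in absolute value. The levels with $2^j>n^2$ therefore add up to a function bounded by $C/n$. At every other level, the absolute values of the coefficients sum to at most $C\min(1,\sqrt{\lambda_j\|G\|_\infty})$. Hence
$$|S_U(g)|\le Cn^{2\epsilon}\log n\,\big(A+\sqrt{|U|h^d\|G\|_\infty}\big).$$
Every interval is a disjoint union of $O(\log n)$ dyadic intervals. It remains to replace $\epsilon$ by $\epsilon/3$. \qed
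\end{proof}

\begin{proof}[of Lemma~\ref{L3}]
Condition (\ref{astar}) gives $(a+1)(1-\delta)/2>1$. So, for $\omega$ small, $A=\sigma_nn^{-2\omega}$ satisfies $nA^{-a-1}=O(n^{-3\omega})$.

\medskip\noindent{\bf First part.} We have $h_{n'}/h_n=1+O(n^{-\nu})$. The difference between the kernels attached to $(n',x')$ and to $(n,x)$ is thus $C\,G((x-\cdot)/h_n)$, with $G\in\mathcal G$ and $\|G\|_\infty=O(n^{-\nu})$. The ratio of the two normalizations is $1+O(n^{-\nu})$, and the interval $(n,n']$ has length at most $n^{1-\nu}$. Lemma~\ref{L2}, used with $2n$ and the above $A$, gives $|\xi_{n'}(x')-\xi_n(x)|\le Cn^\epsilon(n^{-2\omega}+n^{-\nu/2})$. Take $\epsilon$ small.

\medskip\noindent{\bf Second part: blocks.} Let $\epsilon=\omega/12$ and $k=\lfloor n^\omega\rfloor$. Cut $[1,n]$ into $k$ intervals of nearly equal lengths, and remove the last $r=\lfloor n^{1-4\omega}\rfloor$ indices of each. Call the remaining intervals $I_1,\dots,I_k$, and put
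$$W_j(x)=\frac{S_{I_j}(K_x)}{\sigma_n\sqrt{v_n(x)}},\qquad Y_j(x)=[W_j(x)]_b,\qquad b=C_0n^{\epsilon-\omega/2},$$
with $C_0$ large. By Lemma~\ref{L2}, with probability $1-O(n^{-3\omega})$ no truncation occurs and
\begin{equation}\label{gaps}
\sup_J\Big|\xi_n-\sum_jY_j\Big|\le Ck\,n^{\epsilon-2\omega}\le1/\log n.
\end{equation}
Lemma~\ref{L2} with $A=ct\sigma_nn^{-\epsilon}$ also gives $\PP(|W_j(x)|>t)\le Cn^{-3\omega}(b/t)^{a+1}$ for $t\ge b$. Therefore
\begin{equation}\label{trunc}
\|W_j(x)-Y_j(x)\|_2\le Cn^{-3\omega/2}.
\end{equation}

Let $\Gamma_1,\dots,\Gamma_k$ be independent centered Gaussian vectors indexed by $\mathcal X$, independent of the data, with the covariances of $W_1,\dots,W_k$. Put $\Gamma=\sum_j\Gamma_j$. By Lemma~\ref{L1}, $\var\,\Gamma_j(x)\le C/k$. The indices within distance $L_h$ of a removed one form a proportion $O(n^{-3\omega})$ of the sample. By Lemma~\ref{L1} and (\ref{pair}), $\Gamma$ has covariances $\Sigma_n+O(n^{-\omega})$, provided that $\omega<\delta\kappa_0/d$.

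\medskip\noindent{\bf Second part: replacement.} Let $\theta=\log^3n$. Let $\chi$ be a smooth non-increasing function equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define
$$\Phi(y)=\chi\Big(\log n\,\Big\{\theta^{-1}\log\sum_{x\in\mathcal X}2\cosh(\theta y_x)-u\Big\}\Big).$$
For large $n$, $\Phi=1$ if $\max|y_x|\le u$, and $\Phi=0$ if $\max|y_x|\ge u+1/\log n$. For $i\le3$, the absolute values of all partial derivatives of order $i$ sum to at most $C\theta^i$.

With $U_j=\sum_{i<j}Y_i+\sum_{i>j}\Gamma_i$, we have
$$\EE\Phi\Big(\sum_jY_j\Big)-\EE\Phi(\Gamma)=\sum_j\EE\big[\Phi(U_j+Y_j)-\Phi(U_j+\Gamma_j)\big].$$
Expand to the second order at $U_j$. Three kinds of terms appear.
\begin{itemize}
\item The remainders sum to at most $Ck\theta^3\{b^3+(\log n/k)^{3/2}\}=n^{-\omega/4+o(1)}$.
\item By (\ref{trunc}), the differences between the first two moments of $Y_j$ and $\Gamma_j$ contribute at most $Ck\theta^2n^{-3\omega/2}$.
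\item There remain the covariances of $\partial_x\Phi(U_j)$ with $Y_j(x)$, and of $\partial^2_{xy}\Phi(U_j)$ with $Y_j(x)Y_j(y)$. Given the Gaussian vectors, these functions are bounded by $C\theta^3$ and are $C\theta^3/(h_n\sigma_n)$-Lipschitz in the observations. By (\ref{eta}) and $1/h_n\le m_n$, the total is at most
$$Ck|\mathcal X|^2\theta^6\,n\,m_n\sigma_n^{-1}\eta_r\le n^{1+3\delta-a+(3+4a)\omega+o(1)}\sigma_n^{-1}.$$
\end{itemize}
Now $a^*(\delta)\ge1+3\delta$, as one checks separately for $\delta\le1/3$ and for $\delta\ge1/3$. The last bound is thus $O(n^{-\omega})$ for $\omega$ small. So $|\EE\Phi(\sum Y_j)-\EE\Phi(\Gamma)|\le Cn^{-\omega/5}$, uniformly in $u$, and (\ref{gaps}) concludes. The condition $\inf_Jf>0$ was used only to bound $v_n$ from below. \qed
\end{proof}

\subsubsection{Proof of the theorems}

Let $\mathcal X$ be a regular grid of $J$ with mesh $h_nn^{-\nu}$, where $\nu<\omega/d$ is small, and let $\Gamma$ be given by Lemma~\ref{L3}. By the first part of that lemma, $M_n$ and $\max_{\mathcal X}|\xi_n|$ differ by at most $1/\log n$ with probability $1-O(n^{-\omega})$. From (\ref{pair}) and $\sum_{y\in\mathcal X}|K_y|\le Cn^{d\nu}$, we get
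\begin{equation}\label{rows}
\var\,\Gamma(x)\le C_1,\qquad\sum_{y\in\mathcal X}|\Sigma_n(x,y)|\le CL_hn^{d\nu}.
\end{equation}
Under [A3], call the points of $J\setminus E_h$ regular. At most $Cn^{\epsilon+d\nu}$ points of $\mathcal X$ are not regular. Hence
\begin{equation}\label{exc}
\PP\big(\max_{\mathcal X\cap E_h}|\Gamma|>\ell_n/2\big)\le Cn^{\epsilon+d\nu}m_n^{-1/(4C_1)}\le Cn^{-c},
\end{equation}
once we fix $\epsilon$ small and take $\nu$ small. Put $\varrho(z)=\|K\|_2^{-2}\int K(u)K(u+z)\,du$. For regular $x$ and $\|x-y\|\le2h$, both $K_x$ and $K_y$ are supported in $B(x,3h)$. Separating the terms $i=j$ from the others, [A3] gives
\begin{equation}\label{local}
\Sigma_n(x,y)=\varrho\big((x-y)/h\big)+O(L_hh^\kappa).
\end{equation}

\begin{proof}[of Theorem~\ref{T1}]
We start with the second part. Fix $0<t<1/3$. At regular points, $\var\,\Gamma(x)=1+o(1)$. A union bound and (\ref{exc}) give $\PP(\max_{\mathcal X}|\Gamma|>(1+t)\ell_n)\le Cn^{-c}$ for $\nu$ small.

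For the lower bound, start from the regular points of a grid of mesh $3h$. There are at least $cm_n$ of them. As in (\ref{rows}), each such $x$ has $|\Sigma_n(x,y)|>t$ for at most $CL_h/t$ points $y$ of this grid. We can therefore select $m_n^{1-o(1)}$ points with $|\Sigma_n(x,y)|\le t$ for $x\ne y$. Apply Lemma~\ref{L3} to this set. The Sudakov--Fernique inequality gives $\EE\max\Gamma\ge(\sqrt{1-t}-o(1))\ell_n$, and Gaussian concentration gives $\PP(\max\Gamma\le(1-2t)\ell_n)\le Cn^{-c}$. Altogether, for some $c=c(t)>0$,
\begin{equation}\label{dev}
\PP\big(|M_n/\ell_n-1|>3t\big)\le Cn^{-c}.
\end{equation}
Take $n_k=k^p$, with an integer $p>1/\min(c,\omega)$. For large $k$, $n_{k+1}-n_k\le n_k^{1-1/(2p)}$. The Borel--Cantelli lemma, applied along $(n_k)$ to (\ref{dev}) and to the first part of Lemma~\ref{L3}, proves the almost sure convergence.

For the moments, we may assume that $q>a+1$, because (\ref{astar}) implies $2a/(1+\delta)>a+1$. Let $\epsilon'>0$. We always have $M_n\le Cn/\sigma_n$, and Lemma~\ref{L2} gives $\PP(M_n>y)\le Cn(y\sigma_nn^{-\epsilon'})^{-a-1}$ for $y\ge n^{2\epsilon'}$. Integrating, and using (\ref{dev}) for smaller $y$,
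$$\EE\big[M_n^q;\,M_n>2\ell_n\big]\le Cn^{2q\epsilon'-c}+Cn^{(a+1)\epsilon'}n^{q-a}\sigma_n^{-q}.$$
Since $n^{q-a}\sigma_n^{-q}=n^{q(1+\delta)/2-a+o(1)}$, this tends to $0$ for $\epsilon'$ small. Convergence in $\mathbb L^q$ follows.

For the first part, replace $v_n$ by $1$. The variance bound in (\ref{rows}) and a union bound give $\PP(M_n>C\ell_n)\le Cn^{-c}$. The last two arguments apply with this bound in place of (\ref{dev}). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{T2}]
We use two known results. First, let $Z$ be the continuous centered stationary Gaussian field with covariance $\varrho$. This covariance has compact support, and $\varrho(z)=1-z^\top\Lambda z/2+o(\|z\|^2)$ with $\Lambda$ positive definite. The extreme value theorem for such fields \cite{BR,Ro,Pi} states that
\begin{equation}\label{gumbel}
\PP\big(\sup_{x\in J}|Z(x/h_n)|\le u_n(t)\big)\longrightarrow\exp(-e^{-t}).
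\end{equation}
Second, let $\Gamma^0,\Gamma^1$ be centered Gaussian vectors with unit variances and correlations $r^0,r^1$. The normal comparison inequality of Li \& Shao \cite{LS}, applied to $(\Gamma^i,-\Gamma^i)$, bounds $|\PP(\max|\Gamma^1|\le u)-\PP(\max|\Gamma^0|\le u)|$ by
\begin{equation}\label{LS}
C\sum_{x\ne y}\big|\arcsin r^1_{xy}-\arcsin r^0_{xy}\big|\exp\Big(-\frac{u^2}{1+\max(|r^0_{xy}|,|r^1_{xy}|)}\Big).
\end{equation}

On the regular points of $\mathcal X$, let $\Gamma^0(x)=Z(x/h)$, and let $\Gamma^1$ be $\Gamma$ divided by its standard deviations. By Lemma~\ref{L3} and (\ref{local}), there is $c_1>0$, not depending on $\nu$, such that $\Delta=n^{-c_1}$ bounds $|\var\,\Gamma(x)-1|$ and $|r^1_{xy}-\Sigma_n(x,y)|$, and also $|r^1_{xy}-r^0_{xy}|$ when $\|x-y\|\le2h$. Let $u=u_n(t)+O(1/\log n)$, so that $e^{-u^2/2}=m_n^{-1+o(1)}$. We split (\ref{LS}) into three sums.
\begin{itemize}
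\item There are $O(m_nn^{2d\nu})$ pairs with $\|x-y\|\le2h$. Each contributes at most $C\sqrt\Delta\,e^{-u^2/2}$.
\item For the other pairs, $r^0_{xy}=0$. Those with $|\Sigma_n(x,y)|\le\Delta$ number $O(m_n^2n^{2d\nu})$, and each contributes at most $C\Delta e^{-u^2}$.
\item For the remaining pairs, $|r^1_{xy}|\le2|\Sigma_n(x,y)|$. By [A4], also $|r^1_{xy}|\le\beta'$, where $\beta'=(1+\beta)/2<1$. By (\ref{rows}), they contribute at most $Cm_nn^{2d\nu}L_he^{-u^2/(1+\beta')}$ in total.
\end{itemize}
Thus (\ref{LS}) is at most $n^{2d\nu+o(1)}\big(\sqrt\Delta+m_n^{-(1-\beta')/(1+\beta')}\big)$, which tends to $0$ for $\nu$ small.

The points which are not regular can be ignored for $\Gamma$ by (\ref{exc}), and for $Z$ by the same bound. Since $\EE|Z(z)-Z(z')|^2\le C\|z-z'\|^2$, Dudley's entropy bound shows that restricting (\ref{gumbel}) to $\mathcal X$ changes the supremum by $O_\PP(n^{-\nu}\sqrt{\log n})$. Shifts of $u$ of order $1/\log n=o(1/\ell_n)$ do not affect the limit. Lemma~\ref{L3} now gives the first assertion.

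Finally, Lemma~\ref{L2} applied to $K^2$ gives $\sup_J|\hat v_n/v_n-1|=O_\PP(n^{-c})$, which proves the second one. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{T3}]
For each $l\ge1$ and $t\in\mathbb Z$, independently, a \emph{burst} of level $l$ occupies the times $[t,t+2^l)$ with probability $\pi_l=c_02^{-l(a+1)}$. Put $p_l=2^l\pi_l$, and take $c_0$ small. A time is governed by the longest burst which covers it, and by the most recent one in case of a tie. Every burst carries a cube in $[0,1]^d$. Using independent auxiliary variables, we draw $X_i$ uniformly in the cube of the governing burst, or from a density $f_0$ if there is none.

This sequence is stationary. Deleting the bursts longer than $r$ changes a given $X_i$ with probability $O(r^{-a})$, and makes sets of observations at distance at least $r$ independent. Hence $\eta_r=O(r^{-a})$. We use two choices of cubes.

\medskip\noindent{\bf Random cubes.} Let $f_0=1$. Divide $[0,1]^d$ into $k_l^d$ equal cubes, with $k_l=\lceil(2^{al}/l^2)^{1/d}\rceil$, and let each burst of level $l$ pick one of them uniformly and independently. The marginal law is uniform, and the pair densities are at most $1+\sum_lp_lk_l^d<\infty$.

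Suppose that $a<(1+\delta)/(1-\delta)$. Choose $l$ with $2^l\asymp n^{1/(a+1)-\epsilon}$, so that $n\pi_l\to\infty$. With probability tending to $1$, there is a first burst of level $l$ starting in $[1,n/2]$, and it meets no other burst of level at least $l$. Replace its cube $Q$ by an independent copy $Q'$. This gives a second sample with the same law. With probability bounded below, $Q\subset[0.3,0.4]^d$ and $Q'\subset[0.6,0.7]^d$. On the $h$-neighbourhood of $Q$, the difference between the two functions $x\mapsto S_{[1,n]}(K_x)$ then has integral $2^lh^d$. At some point of $J$ it is therefore at least
$$\frac{c\,2^lh^d}{|Q|+h^d}\ge c\min\big(2^l,\,2^{l(a+1)}h^d/l^2\big).$$
For $\epsilon$ small, this exceeds $\sigma_n$ by a power of $n$. One of the two samples has a deviation of at least half this size, which proves the first assertion in this case.

Suppose now that $a>a^*(\delta)$, and take $2n\le2^l<4n$. With probability at least $cn^{-a}$, a single burst of level $l$ governs $[1,n]$ and its cube lies in $J$. This cube has volume $o(h^d)$ and $K(0)\neq0$, so $M_n\ge cn/\sigma_n$. Thus $\EE M_n^q\ge n^{q(1+\delta)/2-a+o(1)}$, which proves the second assertion.

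\medskip\noindent{\bf Fixed cubes.} It remains to treat $(1+\delta)/(1-\delta)\le a<2$. Then $\delta<1/3$ and $2\delta(1+1/a)\le4\delta/(1+\delta)<1$. Give all bursts of level $l$ the cube $Q_l$ of volume $\min(1,l2^{-al/2})$ centered at the center $x_0$ of $J$. For $c_0$ small we have $\sum_lp_l/|Q_l|\le1/2$, so a density $f_0\le2$ can be chosen to make the marginal law uniform. Two given times are governed at distinct levels $l,l'$ with probability at most $p_lp_{l'}$, and at the same level $l$ with probability at most $p_l$. Since $\sum_lp_l/|Q_l|^2<\infty$, the pair densities are bounded.

Take the least $l$ such that $K_{x_0}/K(0)\ge1/2$ on $Q_l$. Then $2^l=m_n^{2/a+o(1)}$, so
\begin{equation}\label{size}
n\pi_l\to\infty,\qquad2^l\sqrt{n\pi_l}=\sigma_nm_n^{1/a-1/2+o(1)}.
\end{equation}
Cut $[1,n]$ into intervals of length $2^{l+1}$ and a remainder. Call free the bursts of level $l$ which start in the first half of one of these intervals, and condition on all the other randomness. The contributions of the intervals to $N_{[1,n]}(K_{x_0})$ are then independent.

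Call an interval clean if it meets no non-free burst of level at least $l$ and if, without free bursts, at most $2^l|K(0)|/(4\|K\|_\infty)$ of its observations lie in $B(x_0,h)$. Each interval is clean with probability $1-o(1)$. So, with probability tending to $1$, at least half of them are. In a clean interval, a free burst occurs with probability of order $p_l$, and this changes the contribution by at least $2^l|K(0)|/4$.

The Kolmogorov--Rogozin inequality \cite{Pe} states that, if $N$ independent variables each give mass at most $1-p$ to every interval of length $s$, their sum gives mass at most $C(1+y/s)(Np)^{-1/2}$ to every interval of length $y$. Hence
$$\PP\big(|S_{[1,n]}(K_{x_0})|\le y\big)\le C(1+y2^{-l})(n\pi_l)^{-1/2}+o(1).$$
By (\ref{size}) and $a<2$, this tends to $0$ for $y=\sigma_nn^c$ with $c$ small. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{T4}]
We use the following results of Hofbauer \& Keller \cite{HK}. The density $f$ has bounded variation. The transfer operator $\mathcal L$ satisfies $\|\mathcal L^rg-f\int g\|_\infty\le C\vartheta^r\|g\|_{BV}$ for some $\vartheta<1$. The sequence of branches visited by $(X_i)$ is absolutely regular with a geometric rate.

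\medskip\noindent{\bf [A1] and [A2].} The branches visited at times $i,\dots,i+\lfloor r/2\rfloor$ determine $X_i$ within $\lambda^{-r/2}$. Use these approximations in (\ref{eta}), and note that the oscillation of $g'$ on $[0,1]^v$ is at most $v\,\Lip(g')$. The covariance inequality for mixing sequences shows that $\eta_r$ decays geometrically. For intervals $B,B'$ of length $2h$, we have $\PP(X_0\in B,X_r\in B')=\int_{B'}\mathcal L^r(f\mathbf 1_B)\le Ch(h+\vartheta^r)$.

\medskip\noindent{\bf [A3].} Let $N\ge2$ be the number of branches, and $r_h=\epsilon\log(1/h)/(2\log N)$. For lags larger than $r_h$, [A2] gives the required bound with some $\kappa>0$. For $r\le r_h$, the derivative of $F^r(y)-y$ has constant sign and modulus at least $\lambda-1$ on each branch of $F^r$. So the set $\{y:|F^r(y)-y|\le6h\}$ consists of at most $N^r$ intervals of length $O(h)$. We put the $3h$-neighbourhoods of these sets in $E_h$, which takes $O(h^{-\epsilon/2})$ balls. Since $f$ has bounded variation, the points where the oscillation condition fails are covered by $O(h^{-\kappa})$ further balls. It suffices to take $\kappa\le\epsilon/2$.

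\medskip\noindent{\bf [A4].} Let
$$\beta_0=\sup_{|b|\ge\lambda,\ z\in\mathbb R}\frac{\sqrt{|b|}}{\|K\|_2^2}\Big|\int K(u)K(z+bu)\,du\Big|.$$
The Cauchy--Schwarz inequality is strict here, because the two supports have different diameters. The expression is continuous, is $O(|b|^{-1/2})$, and vanishes for $|z|>1+|b|$. Hence $\beta_0<1$. By (\ref{pair}), we can fix $r_0$ so that, for small $h$, the lags in $(r_0,L_h]$ contribute at most $(1-\beta_0)/2$ to the normalized sum in [A4].

Let $C_2=1+\sup|F'|^{r_0}$. Add to $E_h$ the points within $C_2^2h$ of an endpoint of a branch of $F^{2r_0}$, and the points $y$ with $|F^r(y)-y|\le C_2^2h$ for some $1\le r\le2r_0$. This takes a bounded number of balls. For $x,y\notin E_h$, a nonzero term of lag $r\le r_0$ forces $|F^r(x)-y|\le C_2h$ or $|F^r(y)-x|\le C_2h$. Two such relations would bring $x$ or $y$ back within $C_2^2h$ of itself in at most $2r_0$ steps. So there is at most one such term.

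Exchanging $x$ and $y$ if necessary, this term is
$$\EE K_x(X_0)K_y(X_r)=h\Big(f(x)\int K(u)K(z+bu)\,du+o(1)\Big),$$
with $b=(F^r)'(x)$ and $z=(y-F^r(x))/h$. As it is nonzero, $F^r$ maps some interval $U\subset B(x,h)$ into $B(y,h)$. Invariance gives $\int_Uf\le\int_{F^r(U)}f$, and thus $f(x)\le|b|f(y)+o(1)$. The term is therefore at most $(\beta_0+o(1))\,h\|K\|_2^2\sqrt{f(x)f(y)}$ in absolute value, uniformly in $x$ and $y$. This proves [A4].

\medskip
Finally, $v_n\le\|K\|_2^2\|f\|_\infty$ everywhere. Since $f$ is continuous outside a countable set, for each $t>0$ there is an interval on which $f\ge\|f\|_\infty-t$. Theorem~\ref{T1}, applied to $[0,1]$ and to a compact interval inside this one, gives the stated constant. \qed
\end{proof}

\end{document}
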